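# The Price of Weight Sharing in Nested Bi-level Few-Shot Learning with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

NestedMAML suppresses out-of-distribution tasks by learning task weights. To keep the number of weights small, it groups the tasks into $K$ clusters and learns one weight per cluster. We determine the worst-case validation loss caused by this restriction under the best randomized clustering that does not see the validation tasks. We assume smooth, strongly convex losses with Lipschitz Hessians and bounded gradients at the origin, one inner step of small size $\alpha$, and a constant fraction of in-distribution tasks. Weights are at most $W$ times their average, where $W$ lies between a constant and $e^K$. The minimax excess loss is then

$$\Theta\big(\alpha^2/\Lambda+1/\Lambda^2\big),\qquad \Lambda=\log\min\{K,W\}+\log\log K .$$

For $W=K$, accuracy $\epsilon$ therefore takes $\exp(\Theta(\epsilon^{-1/2}))$ clusters without adaptation and $\exp(\Theta(\epsilon^{-1}))$ clusters with a fixed $\alpha>0$. For constant $W$, both counts become doubly exponential. For quadratic losses with common Hessians and $W\le K$, the rate is $\Theta(1/(\log K\log W))$. Optimal K-means clusters can incur constant excess loss for every $K$.

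## 1 Introduction

Meta-learning uses a collection of training tasks to find an initialization that adapts quickly to new tasks. MAML (Finn et al. 2017) treats all training tasks alike, so out-of-distribution (OOD) tasks can pull the initialization away from the in-distribution (ID) ones. NestedMAML (Killamsetty et al. 2020) adds a third level of optimization, in which task weights are chosen to minimize a validation loss. Its authors compare it with a *skyline*: MAML trained after an oracle has removed the OOD tasks.

The method does not learn a separate weight for each task. In the reported OOD experiments, 20,000 tasks are grouped by K-means into 200 clusters that each share one weight, and accuracy depends on the number of clusters. The accompanying convergence theorem bounds a gradient with respect to the weights. It does not say whether any choice of shared weights comes close to the skyline.

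For example, suppose that a pool of driving tasks is clustered by road type, and the validation tasks turn out to concern rain. If rain is equally frequent in every cluster, no shared weights can favor it. A different clustering could have helped, but it had to be chosen before the target was known. We ask how close to the skyline the best such clustering can come. The answer limits every improvement to the weight optimizer, even with unlimited validation data.

**Our contributions.** We work with smooth, strongly convex losses that have Lipschitz Hessians (Assumption 1), a small inner step, and a constant ID fraction. 1) We prove matching upper and lower bounds on the minimax cost of weight sharing, jointly in the number of clusters $K$, the weight cap $W$ (from a constant up to $e^K$), and the inner step size. The inner step changes the exponent of the rate. 2) For quadratic losses with common Hessians and $W\le K$, we establish the trade-off $1/(\log K\log W)$. At $W=K$ this is quadratically smaller than the best worst-case error of weighting clusters by their target frequencies. 3) We show that K-means has no vanishing worst-case guarantee, while a randomized softmax clustering attains the optimal rates.

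## 2 Related Work

Learning weights from a clean validation set was developed by Ren et al. (2018) and Shu et al. (2019), and was brought to MAML by Killamsetty et al. (2020). Das et al. (2026) analyze the convergence of weight updates when the groups are given. Ivanova and Ablin (2023) show that bi-level reweighting can concentrate on very few samples, which hurts generalization. Mohri et al. (2019) suggest forming groups by clustering. Grangier et al. (2024) weight clusters by their frequency in the target data and study the number of clusters empirically. However, these works do not determine the approximation error of the best clustering.

The closest mathematical results concern *covariance loss*. Let $X$ be a random vector in the unit ball, and let $Y$ be its conditional expectation given a partition into $K$ cells. Boedihardjo et al. (2021) construct partitions with $\|\mathrm{Cov}X-\mathrm{Cov}Y\|_F=O(\sqrt{\log\log K/\log K})$. Jain et al. (2022) obtain the optimal $O(1/\sqrt{\log K})$ by forming cells through randomized rounding. These bounds are relatives of weak regularity (Frieze and Kannan 1999). They control the error in a mean when the target weights are averaged within each cell.

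Our problem differs in two ways. First, learned weights need not be such averages. Theorem 2 shows that averaged weights cannot beat squared error $1/\log K$, whereas learned weights reach $1/\log^2K$. Second, the vectors to be matched are meta-gradients at a point that is unknown when the clusters are formed.

We borrow several tools. Our assignment rule is the likelihood encoder used in channel simulation (Song et al. 2016; Havasi et al. 2019). Enumerating subsets of a random sample follows Inaba et al. (1994), and we combine it with a subsampled Newton step (Byrd et al. 2011). The lower bounds use the level-one inequality on the cube (see Impagliazzo et al. 2014) and standard packings of bump functions.

## 3 Preliminaries

### 3.1 Notations

There are $M$ training tasks. Task $i$ has a support loss $\widehat{\mathcal L}_i$ and a query loss $\mathcal L_i$, both defined on $\mathbb R^d$. We write $\operatorname{avg}_i$ for $\frac1M\sum_{i=1}^M$. Logarithms are natural.

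Fix $0<\mu<L$, $\mathcal B>0$, $\rho>0$ and $p\in(0,1/4]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on these five numbers. In particular, they do not depend on $M,d,K,W$ or $\alpha$.

**Assumption 1.** Every support and query loss $\ell$ is twice differentiable, satisfies $\mu I\preceq\nabla^2\ell\preceq LI$, has a $\mathcal B$-Lipschitz Hessian in operator norm, and satisfies $\|\nabla\ell(0)\|\le\rho$.

These are the assumptions of Killamsetty et al. (2020) with one change. They bound the gradient everywhere, which is incompatible with strong convexity on $\mathbb R^d$, so we bound it at the origin.

Put $\lambda=(\mu+L)/2$ and $s=\rho/(2\lambda)$. Replacing $\ell(\theta)$ by $\ell(s\theta)/(\lambda s^2)$ and $\alpha$ by $\lambda\alpha$ changes only constants. We therefore assume $\mu<1<L$ and $\rho=2$ throughout.

### 3.2 Weighted Model-Agnostic Meta-Learning

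The meta-loss of task $i$ is

$$f_i(\theta)=\mathcal L_i\big(\theta-\alpha\nabla\widehat{\mathcal L}_i(\theta)\big).$$

For weights $w_i\ge0$ with $\operatorname{avg}_iw_i=1$, let

$$F_w=\operatorname{avg}_i w_if_i,\qquad \theta_w=\arg\min_\theta F_w(\theta).$$

Lemma 2 in Appendix B gives a constant $\alpha_0>0$ such that this minimizer exists and is unique whenever $0\le\alpha\le\alpha_0$. The case $\alpha=0$ is ordinary bi-level data reweighting.

## 4 Methodology

### 4.1 Problem Formulation

An unknown set $\mathcal I$ of at least $pM$ tasks is in-distribution. The skyline uses the weights $w^*=(M/|\mathcal I|)\mathbf 1_{\mathcal I}$ and obtains $\theta^*=\theta_{w^*}$. We take $F_{w^*}$ as the validation loss, which corresponds to an unlimited supply of validation tasks drawn from $\mathcal I$.

Let $\mathcal P$ partition the tasks into at most $K$ clusters. Weights are *admissible* if they are constant on each cluster, have average one, and lie in $[0,W]$. The optimum of the nested bi-level problem exceeds the skyline by

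$$\mathcal E(\mathcal P,\mathcal I)=\min_{w\text{ admissible}}F_{w^*}(\theta_w)-F_{w^*}(\theta^*).$$

The cap guarantees an effective sample size $(\sum_i w_i)^2/\sum_i w_i^2$ of at least $M/W$. With $K$ clusters of equal size, the cap $W=K$ holds automatically.

The clustering may inspect all training losses and may be random, but it does not know $\mathcal I$. The *price of weight sharing* is

$$\Delta_\alpha(K,W)=\sup_{\text{tasks}}\ \inf_{\text{law of }\mathcal P}\ \max_{|\mathcal I|\ge pM}\ \mathbb E\,\mathcal E(\mathcal P,\mathcal I).$$

The supremum ranges over all $M$, $d$ and losses satisfying Assumption 1. We write $\Delta^{\rm quad}_\alpha$ when it is restricted to quadratic losses, with one Hessian common to all support losses and one common to all query losses. Linear regression with fixed designs is an example.

### 4.2 The Softmax Clustering Algorithm

The excess loss of $w$ is comparable to $\|\operatorname{avg}_i w_i\nabla f_i(\theta^*)\|^2$ (Lemma 2). We therefore first consider matching the ID mean of known vectors.

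> **Algorithm 1 (Softmax clustering).**
> **Input:** vectors $x_1,\dots,x_M$ in a Euclidean unit ball, and a number of clusters $k$.
> 1. Draw independent standard Gaussian vectors $g_1,\dots,g_k$. Set $t=\sqrt{(\log k)/2}$.
> 2. Independently for each $i$, place task $i$ in cluster $j$ with probability proportional to $\exp(t\langle g_j,x_i\rangle)$.

**Lemma 1.** *Let $M\ge k$ and $p^{-2}\le H\le k^{1/8}$. For every fixed $\mathcal I$ with $|\mathcal I|\ge pM$, there are random numbers $v_i\in[0,H]$, constant on the clusters of Algorithm 1, such that*

$$\mathbb E\big\|\operatorname{avg}_i(v_i-w_i^*)(1,x_i)\big\|^2\lesssim\frac1{\log k\,\log H}.$$

Appendix A contains the proof. We cannot apply the lemma directly to $\nabla f_i(\theta^*)$, because $\theta^*$ depends on $\mathcal I$. Appendix B constructs, for each $n$, a list of $4^n$ feature maps. One of them predicts all these gradients linearly, with mean squared error $O(\alpha^2/n+1/n^2)$.

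When $W$ is large, we split the tasks at random among the feature maps and cluster each part. When $W$ is small, we concatenate the maps and cluster once.

### 4.3 Minimax Rates of Weight Sharing

**Theorem 1.** *Under Assumption 1, there is a constant $K_0$ such that, for all $0\le\alpha\le\alpha_0$, $K\ge K_0$ and $2p^{-2}\le W\le e^K$,*

$$\Delta_\alpha(K,W)\asymp\frac{\alpha^2}{\Lambda}+\frac1{\Lambda^2},\qquad\Lambda=\log\min\{K,W\}+\log\log K.$$

*The lower bound already holds in dimension $d\lesssim\Lambda$.*

**Theorem 2.** *Under Assumption 1, for all $0\le\alpha\le\alpha_0$, $K\ge K_0$ and $2p^{-2}\le W\le K$,*

$$\Delta^{\rm quad}_\alpha(K,W)\asymp\frac1{\log K\,\log W}.$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Table 1 lists the main cases.

| Losses | Fixed $W\ge 2p^{-2}$ | $W=K$ |
|---|---|---|
| Quadratic, common Hessians | $1/\log K$ | $1/\log^2K$ |
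| Assumption 1, $\alpha=0$ | $1/(\log\log K)^2$ | $1/\log^2K$ |
| Assumption 1, fixed $\alpha\in(0,\alpha_0]$ | $1/\log\log K$ | $1/\log K$ |

*Table 1: The price of weight sharing, up to constant factors.*

For $W=K$ and small $\epsilon$, the least number of clusters that guarantees expected excess loss $\epsilon$ satisfies

$$\log K\asymp\alpha^2/\epsilon+1/\sqrt\epsilon .$$

For $W=2p^{-2}$, the same expression gives $\log\log K$.

The term $\alpha^2/\Lambda$ is specific to the nested problem. A meta-gradient contains the Hessian of the support loss, so it has one less derivative than an ordinary gradient. Differences between tasks can thus be hidden in smaller regions of parameter space.

Weighting clusters by their ID frequency amounts to averaging $w^*$ within each cluster. Such weights never exceed $1/p$. The lower bounds in the fixed-$W$ column therefore apply to them, however the clusters are chosen.

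## 5 Examples

We use examples to answer two questions. **Q1:** Does K-means attain these rates? **Q2:** Do the lower bounds depend on the weight cap, or on having exponentially many tasks?

### 5.1 K-means Clusters

**Proposition 1.** *For every $K\ge2$ and $0\le\alpha\le\alpha_0$, there are quadratic tasks with identity Hessians, half of them ID, for which the optimal K-means clustering of the task optima has $\mathcal E\ge1/8$ for every $W\ge1$.*

*Proof.* Index $2K$ tasks by the points $z=(e_j,\pm\frac12)\in\mathbb R^{K+1}$, where $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$. Set $\widehat{\mathcal L}_z(\theta)=\frac12\|\theta\|^2$ and $\mathcal L_z(\phi)=\frac12\|\phi-z\|^2$.

Two points with the same $j$ have squared distance 1, and all other pairs have squared distance at least 2. The K-means cost of a cluster of size $s$ is $1/s$ times the sum of its pairwise squared distances, so it is at least $(s-1)/2$. The total cost is therefore at least $K/2$, with equality only when the points are paired by $j$.

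Let $\mathcal I$ be the tasks with last coordinate $+\frac12$. For all shared weights, $(1-\alpha)\theta_w$ has last coordinate 0, while $(1-\alpha)\theta^*$ has last coordinate $\frac12$. The excess loss is $\frac12\|(1-\alpha)(\theta_w-\theta^*)\|^2\ge\frac18$. ∎

### 5.2 Sensitivity to the Assumptions

**The cap.** Some cap is needed. Without one, we could sample $K-1$ tasks, make them singleton clusters, and give positive weight only to those in $\mathcal I$. The sampling estimate in the proof of Lemma 3 then gives excess loss $O(1/K)$, but this model is trained on fewer than $K$ tasks. Theorem 1 shows that raising the cap from $K$ all the way to $e^K$ gains only a constant factor.

**The number of tasks.** For $W=K$, the lower bound of Theorem 1 holds with $M=K^{O(1)}$ tasks. See the remark in Appendix C.

## 6 Conclusion

For smooth, strongly convex losses with Lipschitz Hessians and a small inner step, capped shared weights approach the skyline only logarithmically in the number of clusters, in the worst case. We have identified the exact order, including the effects of the cap and of adaptation.

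The lower bounds apply to $\theta_w$ however the admissible weights are learned. The upper bounds concern the optimum of the nested objective, and we do not claim that the online NestedMAML iteration reaches it. Faster rates require leaving this setting, for example by assuming more about the tasks or by letting the clusters depend on the validation data.

# Supplementary Material

## A SOFTMAX CLUSTERING

### Proof of Lemma 1

**Step 1: ideal weights.** Let $\Gamma$ be a standard Gaussian vector. For a measurable function $h$ with values in $[0,H]$, put $\bar h_i=\mathbb E\,h(tx_i+\Gamma)$. We claim that some such $h$ satisfies

$$\operatorname{avg}_i\bar h_i=1,\qquad\|\operatorname{avg}_i(\bar h_i-w_i^*)x_i\|\lesssim(\log k\log H)^{-1/2}.\tag{1}$$

The set of vectors $\operatorname{avg}_i\bar h_ix_i$ with $\operatorname{avg}_i\bar h_i=1$ is convex. By separation, it suffices to treat one unit vector $e$ at a time. With $\xi_i=\langle e,x_i\rangle$, we must find $h$ with $\operatorname{avg}_i\bar h_i=1$ for which $\operatorname{avg}_i(w_i^*-\bar h_i)\xi_i$ is at most the bound in (1).

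Let $\bar\Phi$ be the Gaussian tail function, and take $h(y)=H\,\mathbf 1\{\langle e,y\rangle\ge s\}$. Then $\bar h_i=\psi(\xi_i)$, where $\psi(\xi)=H\bar\Phi(s-t\xi)$ is increasing. By continuity, we can choose $s$ so that $\operatorname{avg}_i\bar h_i=1$.

Define $\xi_0$ by $\psi(\xi_0)=1/p$, and put $a=s-t\xi_0$. Since $\bar\Phi(a)=1/(pH)\le H^{-1/2}\le1/4$, we have $a\gtrsim\sqrt{\log H}$. Shifting the Gaussian density gives $\bar\Phi(a+z)\le e^{-az}\bar\Phi(a)$ for $z\ge0$. Hence

$$\xi_0-\xi\le\frac1{at}\log\frac1{p\,\psi(\xi)}\qquad\text{for }\xi\le\xi_0 .$$

If $\xi_i>\xi_0$, then $\bar h_i\ge1/p\ge w_i^*$. Both $\bar h$ and $w^*$ have average one, so

$$\begin{aligned}\operatorname{avg}_i(w_i^*-\bar h_i)\xi_i&=\operatorname{avg}_i(w_i^*-\bar h_i)(\xi_i-\xi_0)\\&\le\operatorname{avg}_i\bar h_i(\xi_0-\xi_i)_+\le\frac{\log(1/p)+1}{at}.\end{aligned}$$

The last step uses $z\log(1/z)\le1$. This proves the claim. Fix a function $h$ that satisfies (1).

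**Step 2: finitely many clusters.** Set $v_i=h(g_j)$ when task $i$ lies in cluster $j$. Let

$$\ell_{ij}=\exp\big(t\langle g_j,x_i\rangle-t^2\|x_i\|^2/2\big),\qquad Z_i=\tfrac1k\textstyle\sum_j\ell_{ij}.$$

Gaussian change of measure gives $\mathbb E\ell_{ij}=1$, $\mathbb E[\ell_{ij}h(g_j)]=\bar h_i$ and $\mathbb E\ell_{ij}^2\le e^{t^2}=\sqrt k$.

Task $i$ joins cluster $j$ with probability $\ell_{ij}/(kZ_i)$. Thus the bias $\varepsilon_i=\mathbb E[v_i\mid g_1,\dots,g_k]-\bar h_i$ satisfies $|\varepsilon_i|\le H$ and

$$\varepsilon_i=\tfrac1k\textstyle\sum_j\ell_{ij}\big(h(g_j)-\bar h_i\big)+\varepsilon_i(1-Z_i).$$

The first term and $1-Z_i$ are both averages of $k$ independent centered variables. Each of the two terms therefore has $L^2$ norm at most $Hk^{-1/4}$, and $\mathbb E\varepsilon_i^2\le4k^{-1/4}$. By Jensen's inequality, $\mathbb E\|\operatorname{avg}_i\varepsilon_i(1,x_i)\|^2\le8k^{-1/4}$.

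Given the Gaussian vectors, the $v_i$ are independent. The conditional variance of $\operatorname{avg}_iv_i(1,x_i)$ is thus at most $2H^2/M\le2k^{-3/4}$. Combining these two errors with (1) proves the lemma, because $k^{-1/4}\lesssim1/(\log k\log H)$. ∎

## B DETAILED ANALYSIS OF THE UPPER BOUNDS

We begin with three lemmas. The first is a local form of the convexity lemma of Finn et al. (2019), together with a Taylor estimate.

**Lemma 2.** *There are constants $R\ge3$, $G$ and $\alpha_0\in(0,1/(2L)]$ such that the following hold for $0\le\alpha\le\alpha_0$, with $\Theta=\{\theta:\|\theta\|\le R\}$.*

1. *Every $F_w$ has a unique global minimizer, which lies in the interior of $\Theta$.*
2. *On $\Theta$, every $f_i$ is $\mu/2$-strongly convex and $2L$-smooth, and $\|\nabla f_i\|\le G$.*
3. *If $\theta,\theta+y\in\Theta$, then $\|\nabla f_i(\theta+y)-\nabla f_i(\theta)-\nabla^2\mathcal L_i(\theta)y\|\lesssim\alpha\|y\|+\|y\|^2$.*
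4. $F_{w^*}(\theta_w)-F_{w^*}(\theta^*)\asymp\|\theta_w-\theta^*\|^2\asymp\|\nabla F_w(\theta^*)\|^2$.

*Proof.* Write $\phi_i(\theta)=\theta-\alpha\nabla\widehat{\mathcal L}_i(\theta)$. For $\alpha\le1/(2L)$, we have $\|\phi_i(0)\|\le1$ and $\|\phi_i(\theta)\|\ge\|\theta\|/2-1$. Moreover,

$$\tfrac\mu2\|\phi\|^2-2\|\phi\|\le\mathcal L_i(\phi)-\mathcal L_i(0)\le\tfrac L2\|\phi\|^2+2\|\phi\|.$$

So there is a constant $R\ge3$ such that $f_i(\theta)>f_i(0)$ whenever $\|\theta\|\ge R$. Each $F_w$ therefore attains its minimum, and only in the interior of $\Theta$.

On $\Theta$, the vectors $\nabla\widehat{\mathcal L}_i$, $\nabla\mathcal L_i\circ\phi_i$ and $\nabla f_i$ are bounded by constants. Write

$$\nabla f_i-\nabla\mathcal L_i=\big[\nabla\mathcal L_i\circ\phi_i-\nabla\mathcal L_i\big]-\alpha\,\nabla^2\widehat{\mathcal L}_i\,(\nabla\mathcal L_i\circ\phi_i).$$

The Jacobian of the bracket has norm at most $\alpha(\mathcal B\|\nabla\widehat{\mathcal L}_i\|+L^2)$. The last term has Lipschitz constant at most $\alpha(\mathcal B\sup_\Theta\|\nabla\mathcal L_i\circ\phi_i\|+L^2)$. Hence $\nabla f_i-\nabla\mathcal L_i$ is $C\alpha$-Lipschitz on $\Theta$ for a constant $C$.

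Choosing $\alpha_0$ with $C\alpha_0\le\mu/2$ gives parts 1 and 2. Part 3 follows by Taylor expansion of $\nabla\mathcal L_i$. Part 4 follows from part 2, since $\nabla F_w(\theta_w)=\nabla F_{w^*}(\theta^*)=0$. ∎

**Lemma 3.** *For every $n\ge1$, one can draw, without knowing $\mathcal I$, a family of $N=4^n$ feature maps $i\mapsto x_i^{(\nu)}$ into a Euclidean unit ball with the following property. For every fixed $\mathcal I$ with $|\mathcal I|\ge pM$, there are a random index $\nu^*$ and a random linear map $T$ with $\|T\|\lesssim1$ such that*

$$\delta:=\max_i\|\nabla f_i(\theta^*)-Tx_i^{(\nu^*)}\|\quad\text{satisfies}\quad\mathbb E\,\delta^2\lesssim\frac{\alpha^2}n+\frac1{n^2}.$$

*Proof.* **Construction.** Draw two independent lists of $n$ tasks, uniformly with replacement. An index $\nu=(I,J)$ specifies a set of positions in each list. If either set is empty, use the zero map.

Otherwise, let $\theta_I$ minimize the average meta-loss of the tasks at positions $I$ in the first list. Put

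$$b_i=\nabla f_i(\theta_I),\qquad A_i=\nabla^2\mathcal L_i(\theta_I),\qquad D=M^{-1/2}[b_1,\dots,b_M].$$

Let $\widehat A$ be the average of $A_i$ over the tasks at positions $J$ in the second list. Define

$$x_i^{(\nu)}=c\,\big(b_i,\ A_i\widehat A^{-1}D\big),\qquad c^{-1}=G(1+L/\mu),$$

using the Frobenius norm on the second component. Since $\|D\|_F\le G$, these vectors lie in the unit ball.

**Choice of index.** Let $\nu^*=(I,J)$ consist of the positions occupied by ID tasks. By Chernoff's bound, $|I|,|J|\ge pn/2$ except with probability $2e^{-pn/8}\lesssim n^{-2}$. On the exceptional event, take $T=0$, so that $\delta\le G$.

Now condition on position sets of at least this size. The selected tasks are independent and uniform on $\mathcal I$. Let $y=\theta^*-\theta_I$. Strong convexity bounds $\|y\|$ by $2/\mu$ times the norm of the average of $\nabla f_i(\theta^*)$ over the first selected sample. This is an average of $|I|$ independent centered vectors of norm at most $G$. The second and fourth moments of its norm are at most $G^2/|I|$ and $3G^4/|I|^2$. Thus

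$$\mathbb E\|y\|^2\lesssim n^{-1},\qquad\mathbb E\|y\|^4\lesssim n^{-2}.\tag{2}$$

**Newton correction.** By Lemma 2,

$$\nabla f_i(\theta^*)=b_i+A_iy+r_i,\qquad r:=\max_i\|r_i\|\lesssim\alpha\|y\|+\|y\|^2 .$$

Let bars denote averages over $\mathcal I$, so that $\bar b+\bar Ay+\bar r=0$. For $\widehat y=-\widehat A^{-1}\bar b$, we obtain

$$\widehat A(y-\widehat y)=(\widehat A-\bar A)y-\bar r .$$

The vector $y$ and the matrices $A_i$ depend only on the first list. Given that list, $\|(\widehat A-\bar A)y\|^2$ has expectation at most $L^2\|y\|^2/|J|$. With (2), this gives

$$\mathbb E r^2+\mathbb E\|y-\widehat y\|^2\lesssim\alpha^2/n+1/n^2.$$

Finally, define $T(b,X)=c^{-1}(b-Xw^*/\sqrt M)$. Since $\|w^*/\sqrt M\|^2\le1/p$, we have $\|T\|\lesssim1$. Since $Dw^*/\sqrt M=\bar b$, we have $Tx_i^{(\nu^*)}=b_i+A_i\widehat y$. Therefore $\delta\le r+L\|y-\widehat y\|$. ∎

**Lemma 4.** *Suppose that $\|T\|\lesssim1$ and $\|\nabla f_i(\theta^*)-Tx_i\|\le\delta$ for all $i$. If $v\in[0,W/2]^M$ is constant on the clusters of $\mathcal P$, then*

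$$\mathcal E(\mathcal P,\mathcal I)\lesssim\delta^2+\|\operatorname{avg}_i(v_i-w_i^*)(1,x_i)\|^2 .$$

*Proof.* Let $\bar v=\operatorname{avg}_iv_i$. If $|\bar v-1|>1/2$, the right side is at least $1/4$, while uniform weights have excess loss $\lesssim G^2$.

Otherwise $w=v/\bar v$ is admissible. Using $\nabla F_{w^*}(\theta^*)=0$,

$$\|\nabla F_w(\theta^*)\|\le2\|\operatorname{avg}_i(v_i-w_i^*)\nabla f_i(\theta^*)\|\le2\|T\|\,\|\operatorname{avg}_i(v_i-w_i^*)x_i\|+5\delta .$$

Part 4 of Lemma 2 completes the proof. ∎

### Upper bound in Theorem 1

We show that $\Delta_\alpha(K,W)\lesssim\alpha^2/\Lambda+1/\Lambda^2$. If $M\le K$, singleton clusters give zero excess loss. Assume $M>K$, and put $V=\min\{K,W\}$. In both cases below, Lemma 1 is applied conditionally on the feature maps.

**Case 1: $V\ge\log K$.** Here $\log V\ge\Lambda/2$, and $V$ is large because $K\ge K_0$. Take

$$n=\lfloor(\log V)/6\rfloor,\qquad k=\lfloor\sqrt V\rfloor,\qquad H=k^{1/8}.$$

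Then $N=4^n\le V^{1/4}$, $Nk\le K$, $H\ge p^{-2}$ and $NH\le W/2$.

Run Algorithm 1 on each feature map of Lemma 3, obtaining partitions $\mathcal P_\nu$. Give each task an independent uniform label $\nu_i$ among the $N$ indices. The final cluster of task $i$ is the pair consisting of $\nu_i$ and its cluster in $\mathcal P_{\nu_i}$. This partition has at most $K$ clusters and does not depend on $\mathcal I$.

Let $v$ be the weights from Lemma 1 for $x^{(\nu^*)}$, and set $v_i'=N\,\mathbf 1\{\nu_i=\nu^*\}\,v_i$. These weights are constant on the final clusters and are at most $W/2$. Over the random labels, the differences $v_i'-v_i$ are independent and centered. Hence

$$\mathbb E\|\operatorname{avg}_i(v_i'-v_i)(1,x_i^{(\nu^*)})\|^2\le2NH^2/M\le2V^{-5/8}.$$

Lemmas 1, 3 and 4 now give $\mathbb E\,\mathcal E\lesssim\alpha^2/\log V+1/\log^2V$.

**Case 2: $V<\log K$.** Here $\log\log K\ge\Lambda/2$. Take $n=\lfloor(\log\log K)/3\rfloor$, so that $N\le\sqrt{\log K}$. Run Algorithm 1 with $k=K$ on the concatenated features $N^{-1/2}(x_i^{(\nu)})_\nu$.

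Apply Lemma 1 with $H=p^{-2}\le W/2$, and keep only the constant coordinate and the block $\nu^*$. This gives

$$\mathbb E\|\operatorname{avg}_i(v_i-w_i^*)(1,x_i^{(\nu^*)})\|^2\lesssim N/\log K\le(\log K)^{-1/2}.$$

Lemmas 3 and 4 give $\mathbb E\,\mathcal E\lesssim\alpha^2/\log\log K+1/(\log\log K)^2$. ∎

### Upper bound in Theorem 2

Again assume $M>K$. The $f_i$ are quadratics with a common Hessian, so

$$\nabla f_i(\theta^*)=\nabla f_i(0)-\operatorname{avg}_jw_j^*\nabla f_j(0).$$

This is a linear function of $x_i=(G,\nabla f_i(0))/(\sqrt2\,G)$, given by a map of norm $\lesssim1$. Apply Lemma 1 with $k=K$ and $H=\min\{W/2,K^{1/8}\}$, and then Lemma 4 with $\delta=0$. Since $W\le K$, we have $\log H\gtrsim\log W$, and the bound follows. ∎

## C DETAILED ANALYSIS OF THE LOWER BOUNDS

For odd $q$, let $\mathcal X=\{\pm q^{-1/2}\}^q$. We collect three standard facts.

**Lemma 5.**

1. *If $\sigma$ is uniform on $\{\pm1\}^N$ and $C$ is an event of probability $\pi>0$, then $\|\mathbb E[\sigma\mid C]\|^2\le2\log(1/\pi)$.*
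2. *There is $m\in[(3q)^{-1/2},1]$ such that, for each $u\in\mathcal X$, half of the points $x\in\mathcal X$ satisfy $\langle u,x\rangle>0$, and their mean is $mu$.*
3. *The set $\mathcal X$ contains at least $e^{q/8}$ points at pairwise distance at least 1.*

*Proof.* For part 1, put $s=\mathbb E[\sigma\mid C]$. Then $e^{\|s\|^2}\le\mathbb E[e^{\langle s,\sigma\rangle}\mid C]\le\pi^{-1}e^{\|s\|^2/2}$.

For part 2, let $\xi=\langle u,x\rangle$ with $x$ uniform. It is never zero, because $q$ is odd. By symmetry, the conditional mean is $mu$ with $m=\mathbb E|\xi|$. Since $\mathbb E\xi^2=1/q$ and $\mathbb E\xi^4\le3/q^2$, Hölder's inequality gives $m\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}\ge(3q)^{-1/2}$.

For part 3, distance less than 1 means Hamming distance less than $q/4$. By Hoeffding's inequality, such a ball contains at most an $e^{-q/8}$ fraction of $\mathcal X$. Choose the points greedily. ∎

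In both proofs below, we fix an arbitrary partition and bound its excess loss on average over a family of ID sets $\mathcal I_u$. Averaging over the partition then gives the same bound for randomized clusterings. Cluster $j$ contains a fraction $\pi_j$ of the tasks and has weight $w_j$, so $\sum_j\pi_jw_j=1$.

### Lower bound in Theorem 1

We show that $\Delta_\alpha(K,W)\gtrsim\alpha^2/\Lambda+1/\Lambda^2$. The construction creates many possible optima. Near each one, a different hidden sign separates ID tasks from OOD tasks.

**Step 1: the tasks.** Put

$$N=\big\lceil32\min\{W\log K,\ K\log(4KW)\}\big\rceil,$$

and let $q$ be the least odd integer with $q\ge8\log N$. Then $q\lesssim\Lambda$: use the first term of the minimum if $W\le K$, and the second if $K<W\le e^K$. Choose $\mathcal U\subset\mathcal X$ with $N$ points at pairwise distance at least 1.

There is one task for each triple $(x,\sigma,\tau)\in\mathcal X\times\{\pm1\}^{\mathcal U}\times\{\pm1\}$. The parameter space is $\mathbb R^{q+2}$, and $e,e'$ denote its last two basis vectors. For $u\in\mathcal U$, put

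$$\mathcal I_u=\{\langle u,x\rangle>0,\ \sigma_u=1\},\qquad\phi_u=(mu,0,0),\qquad\theta_u=\phi_u/(1-\alpha).$$

Each $\mathcal I_u$ contains a quarter of the tasks, so it is a permitted ID set.

Fix a smooth function $\beta$ that equals 1 near zero and vanishes on $[1/9,\infty)$. Define

$$\chi_1(z)=\langle e,z\rangle\,\beta(\|z\|^2),\qquad\chi_2(z)=\langle e,z\rangle\langle e',z\rangle\,\beta(\|z\|^2).$$

Their derivatives up to order three have operator norms bounded independently of $q$. We use two families of losses, with a small constant $c\in(0,1]$.

*Family Q* places the signs in the query losses. With $\eta=cm^2$,

$$\widehat{\mathcal L}(\theta)=\tfrac12\|\theta\|^2,\qquad\mathcal L(\phi)=\tfrac12\|\phi-(x,-\eta,0)\|^2-cm^3\sum_{u\in\mathcal U}\sigma_u\,\chi_1\Big(\frac{\phi-\phi_u}m\Big).$$

*Family S* places them in the support losses. With $\eta=\alpha cm/(1-\alpha)$,

$$\widehat{\mathcal L}(\theta)=\tfrac12\|\theta\|^2-cm^3\tau\sum_{u\in\mathcal U}\sigma_u\,\chi_2\Big(\frac{\theta-\theta_u}m\Big),\qquad\mathcal L(\phi)=\tfrac12\|\phi-(x,-\eta,\tau)\|^2 .$$

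The bumps have radius $m/3$. Their centers are at distance at least $m$ from each other and from the origin. Hence each perturbation has second derivative $O(cm)$ and third derivative $O(c)$, and vanishes near the origin. All gradients at the origin have norm at most $\sqrt{2+\eta^2}\le2$. As $\mu<1<L$, Assumption 1 holds when $c$ is small enough.

**Step 2: gradients at the skyline.** In both families, adaptation maps $\theta_u$ to $\phi_u$. For Family S, this uses $\nabla\chi_2(0)=0$. In Family Q,

$$\nabla f(\theta_u)=(1-\alpha)\big(mu-x,\ \eta(1-\sigma_u),\ 0\big).$$

In Family S, we have $\nabla\mathcal L(\phi_u)=(mu-x,\eta,-\tau)$ and

$$I-\alpha\nabla^2\widehat{\mathcal L}(\theta_u)=(1-\alpha)\big[I+\eta\tau\sigma_u(ee'^\top+e'e^\top)\big].$$

Multiplying gives

$$\nabla f(\theta_u)=(1-\alpha)\big(mu-x,\ \eta(1-\sigma_u),\ \tau(\eta^2\sigma_u-1)\big).$$

In both families, these gradients average to zero over $\mathcal I_u$. Since $\|\theta_u\|\le2<R$, Lemma 2 shows that $\theta^*=\theta_u$. Applying part 4 of that lemma and keeping only the coordinate along $e$, we get

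$$\mathcal E(\mathcal P,\mathcal I_u)\gtrsim\eta^2(1-\gamma_u)^2,\qquad \gamma_u=\max_{w\text{ admissible}}\sum_j\pi_jw_js_{ju}\le1,\tag{3}$$

where $s_{ju}$ is the mean of $\sigma_u$ in cluster $j$.

**Step 3: most signs cannot be isolated.** Lemma 5 gives $\sum_us_{ju}^2\le2\log(1/\pi_j)$. Let $u$ be uniform on $\mathcal U$. We bound $\mathbb E_u\gamma_u$ in two ways.

First, $\sum_j\pi_jw_j^2\le W$, so Cauchy–Schwarz gives $\gamma_u\le(W\sum_j\pi_js_{ju}^2)^{1/2}$. The entropy of $(\pi_j)$ is at most $\log K$. Therefore

$$\mathbb E_u\gamma_u\le\sqrt{2W\log K/N}.\tag{4}$$

Second, clusters with $\pi_j<1/(4KW)$ contribute at most $1/4$ to $\gamma_u$. The other clusters contribute at most $(\sum_js_{ju}^2)^{1/2}$, where the sum runs over those clusters only. Therefore

$$\mathbb E_u\gamma_u\le\tfrac14+\sqrt{2K\log(4KW)/N}.\tag{5}$$

By the choice of $N$, one of (4) and (5) gives $\mathbb E_u\gamma_u\le1/2$. Then (3) and Jensen's inequality yield $\mathbb E_u\,\mathcal E(\mathcal P,\mathcal I_u)\gtrsim\eta^2$.

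Since $m^2\ge1/(3q)\gtrsim1/\Lambda$, Family Q gives a lower bound of order $1/\Lambda^2$, and Family S gives one of order $\alpha^2/\Lambda$. The larger of the two is at least half their sum. ∎

**Remark (polynomially many tasks).** For $W=K$, take $N=4K^2$ and define $q$ from $N$ as above. Let the signs $\sigma_u$ be $N$ distinct nontrivial characters of $\mathbb F_2^{\,l}$, where $N<2^l\le2N$, and index the tasks by $\mathcal X\times\mathbb F_2^{\,l}\times\{\pm1\}$. The losses and Step 2 are unchanged. Bessel's inequality gives $\sum_us_{ju}^2\le1/\pi_j$, so the argument for (4) yields $\mathbb E_u\gamma_u\le\sqrt{WK/N}=1/2$. Now $q=O(\log K)$ and $M=2^{q+l+1}=K^{O(1)}$.

### Lower bound in Theorem 2

Let $q$ be the least odd integer with $q\ge576\log K\log W$. Index the tasks by $x\in\mathcal X$, with $\widehat{\mathcal L}_x(\theta)=\frac12\|\theta\|^2$ and $\mathcal L_x(\phi)=\frac12\|\phi-x\|^2$. Let $u$ be uniform on $\mathcal X$, and put $\mathcal I_u=\{\langle u,x\rangle>0\}$.

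Write $z_j$ for the mean of cluster $j$. The excess loss of $w$ equals $\frac12\|mu-\sum_j\pi_jw_jz_j\|^2$. Hence

$$\mathcal E(\mathcal P,\mathcal I_u)\ge\tfrac12(m-\gamma_u)_+^2,\qquad \gamma_u=\max_{w\text{ admissible}}\sum_j\pi_jw_j\langle u,z_j\rangle .$$

Since $W\le K$, clusters with $\pi_j<K^{-3}$ contribute at most $1/K$ to $\gamma_u$. Set $X_j=0$ for these clusters and $X_j=\langle u,z_j\rangle$ for the others.

For the others, Lemma 5 gives $\|z_j\|^2\le6\log K/q$. Thus $\mathbb E_ue^{sX_j}\le\exp(3s^2\log K/q^2)$ for every $j$ and every $s>0$. For all admissible weights, Jensen's inequality gives

$$\exp\Big(s\sum_j\pi_jw_jX_j\Big)\le W\sum_j\pi_je^{sX_j}.$$

Take logarithms, maximize over $w$, and average over $u$. This yields

$$\mathbb E_u\gamma_u\le\frac1K+\inf_{s>0}\Big(\frac{\log W}s+\frac{3s\log K}{q^2}\Big)=\frac1K+\frac{\sqrt{12\log K\log W}}q .$$

The last term is at most $\frac14(3q)^{-1/2}\le m/4$. Since $q\lesssim\log^2K$, we also have $1/K\le m/4$ for $K\ge K_0$. Therefore $\mathbb E_u\gamma_u\le m/2$, and

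$$\mathbb E_u\,\mathcal E(\mathcal P,\mathcal I_u)\ge\frac{m^2}8\gtrsim\frac1{\log K\,\log W}.\qquad∎$$
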